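\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{A sharp threshold for the replica symmetric ground state energy of a noisy ``knowledge network''}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study maximum likelihood retrieval in a noisy binary ``knowledge network'', that is, the ground state of a ferromagnetically biased $\pm J$ spin glass on a sparse random graph. For any degree distribution with finite moments, we prove that a magnetized solution of the replica symmetric cavity equations with integer fields bounds the ground state energy from below, and that the bound is asymptotically exact if and only if the solution is linearly stable. On Erd\H{o}s--R\'enyi graphs of any mean degree larger than one, this gives a single threshold in the noise $p$. On cubic graphs the threshold is $p=1/12$. The main tool is a correlation inequality for frozen spins, which makes interpolation possible in spite of the ferromagnetic bias.
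\end{abstract}

\noindent{\it Keywords}: Random graphs, networks; Spin glasses; Cavity method; Message-passing algorithms.

\section{Introduction}

In~\cite{barre}, Barr\'e considered a noisy version of the knowledge networks of Maslov and Zhang~\cite{mz}. Each of $N$ agents holds a hidden binary opinion. Along each link of a sparse random graph we are told whether the two agents agree, and the answer is wrong with probability $p$. The most probable opinions then form the ground state of a $\pm J$ spin glass with a ferromagnetic bias. Its energy measures how many answers must be discarded to make the others consistent; this number is also known as the frustration index of a signed graph.

Barr\'e solved the replica symmetric cavity equations~\cite{mp} for Poissonian graphs. He predicted that the solution is exact up to some $p_{RSB}$, smaller than the value $p_c^{RS}$ where its magnetization vanishes. For regular graphs this picture goes back to Kwon and Thouless~\cite{kt} and to Castellani, Krzakala and Ricci-Tersenghi~\cite{ckr}, who located the threshold by a linear stability analysis and found $1/12$ in degree three. Such an analysis is local: it cannot exclude that a distant state takes over at a smaller $p$. The question is therefore: is the point of instability the true end of the replica symmetric solution? We prove that it is.

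To our knowledge this was open, even for cubic graphs. The closest rigorous result is that of Coja-Oghlan, Cooley, Kang and Skubch~\cite{cocks}. They prove the analogous formula for the minimum bisection of a planted graph with degrees $d_\pm$ when $d_+-d_-\ge c\sqrt{d_+\ln d_+}$, for a large unspecified constant $c$. Much is known about Bayes optimal inference in our model, now called the censored block model~\cite{lmx,sklz,ckpz}, but these results concern the Nishimori temperature and not the ground state. Interpolation bounds~\cite{fl,pt,flt} do reach zero temperature, and the M\'ezard--Parisi formula has recently been proved~\cite{openai,panchenko}. They rely, however, on a convexity which a ferromagnetic bias destroys. In fully connected models this is repaired by fixing the magnetization~\cite{chen}. On a sparse graph it is not enough, because the bias acts on all the odd multi-overlaps.

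We get around this by working directly at zero temperature. The term with the wrong sign is then controlled if the fractions of spins frozen to $+1$ and to $-1$ are not negatively correlated, and we prove such an inequality where it is needed (Lemma~\ref{lem:corr}). Three ideas are borrowed: an identity of Ghirlanda--Guerra type~\cite{gg}, an adaptive choice of the interpolation path~\cite{bm}, and Mourrat's way of obtaining concentration at a contact point~\cite{mourrat}.

The paper is organized as follows. Section~\ref{sec:model} defines the model, and section~\ref{sec:cavity} recalls the cavity solution and states the results. We prove the interpolation bound in section~\ref{sec:interp}, and apply it to the stable and unstable phases in sections~\ref{sec:stable} and~\ref{sec:unstable}. Section~\ref{sec:examples} treats Poissonian and cubic graphs.

\section{The model}
\label{sec:model}

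Site $i=1,\dots,N$ carries $k_i$ half-links, and the network is a uniformly random matching of the half-links. We assume throughout that the empirical distribution of the $k_i$ converges, together with all its moments, to a law $\pi$ with finite moments and mean $\gamma>0$. Given the opinions $s_i^0=\pm1$, each link independently carries $J_{ij}=s_i^0s_j^0$ with probability $1-p$, and the opposite sign otherwise. We take $0<p<1/2$ and write
\[
\theta=1-2p .
\]
For a flat prior, the most probable opinions minimize $H(s)=-\sum_{\langle i,j\rangle}J_{ij}s_is_j$. By the gauge transformation used in~\cite{barre} we may suppose that all $s_i^0=1$, so that the errors of $s$ are the sites with $s_i=-1$, up to a global flip.

Let $F(s)$ be the number of violated links, those with $J_{ij}s_is_j=-1$. The ground state energy per site is
\begin{equation}
e_N=\frac1N\min_s H(s)=\frac2N\min_s F(s)-\frac\gamma2+o(1).
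\end{equation}

We use three standard facts.
\begin{itemize}
\item Switching two links or changing a sign alters $\min F$ by at most $2$. By Azuma's inequality, $\min F$ has fluctuations $O(\sqrt N)$. The same holds for the minimum over any fixed set of configurations.
\item The network converges locally to the Galton--Watson tree whose root has degree law $\pi$, and whose other sites have degree law $k\pi(k)/\gamma$. This tree is unimodular: it satisfies the mass transport principle~\cite{al}.
\item The network is simple with probability bounded away from zero~\cite{janson}. Statements that hold with high probability (w.h.p.) therefore carry over to uniform simple graphs with given degrees and, by conditioning on the degrees, to the Erd\H{o}s--R\'enyi graph $G(N,\gamma/N)$.
\end{itemize}

\section{Cavity solution}
\label{sec:cavity}

\subsection{Replica symmetric solution}

Messages take the values $1,0,-1$ with probabilities $q_+,q_0,q_-$. We call this law $\rho$, and parametrize it by $S=q_++q_-$ and $D=q_+-q_-$. Let $h_k$ be the sum of $k$ independent messages, and let $h$ be $h_k$ with $k$ drawn from $\pi$. Define
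\begin{gather*}
Q(S,D)=\sum_k\frac{k\pi(k)}{\gamma}\,\PP(h_{k-1}\ne0),\qquad
M(S,D)=\sum_k\frac{k\pi(k)}{\gamma}\,\E\sgn h_{k-1},\\
\nu_j(S,D)=\sum_k\frac{k(k-1)\pi(k)}{\gamma}\,\PP(h_{k-2}=j),
\end{gather*}
with $\sgn 0=0$. The cavity equations say that $J\sgn h_{k-1}$ has law $\rho$ again when $k$ has law $k\pi(k)/\gamma$:
\begin{equation}
S=Q(S,D),\qquad D=\theta M(S,D).
\label{eq:rs}
\end{equation}
The energy of a solution is $e_{RS}=2\Phi(S,D)-\gamma/2$, where
\begin{equation}
\Phi(S,D)=\frac12\bigl(\gamma S-\E|h|\bigr)-\frac\gamma4\Bigl(S^2-\frac{D^2}{\theta}\Bigr).
\label{eq:phi}
\end{equation}
For Poissonian $\pi$ these are the equations and the energy of~\cite{barre}. A solution is \emph{magnetized} if $D>0$. It is \emph{admissible} if it is magnetized, or if $S>0$, $D=0$ and $\theta(\nu_0+\nu_1)\le1$.

We measure the stability of a solution by
\begin{equation}
\Gamma=w_0+\sqrt{w_1w_{-1}},\qquad w_j=p+\theta\nu_j .
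\end{equation}
To relate this to the usual criterion, set
\[
K=\begin{pmatrix}1-p&p\\p&1-p\end{pmatrix},\qquad
R=\begin{pmatrix}\nu_0&\nu_1\\\nu_{-1}&\nu_0\end{pmatrix},\qquad
v=\begin{pmatrix}\sqrt{w_1}\\\sqrt{w_{-1}}\end{pmatrix}.
\]
One checks that $\theta Rv=\Gamma v-p(v_1+v_2)(1,1)^T$, and hence
\begin{equation}
KRv=v+\frac{\Gamma-1}{\theta}\,Kv .
\label{eq:perron}
\end{equation}
So $\Gamma\le1$ exactly when the largest eigenvalue of $KR$ is at most one. For regular graphs, $KR$ is the stability matrix of~\cite[Eq.~(39)]{ckr}.

\subsection{Results}

\begin{theorem}\label{thm:main}
Consider any admissible solution of~\eqref{eq:rs}.
\begin{enumerate}
\item[(a)] If $\Gamma\le1$, then $e_N\to e_{RS}$ in probability.
\item[(b)] If $\Gamma>1$, there is $c_0>0$ such that $e_N\ge e_{RS}+c_0$ w.h.p.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:examples}
(a) Consider $G(N,\gamma/N)$ with $\gamma>1$. There is $p_c^{RS}\in(0,1/2)$ such that~\eqref{eq:rs} has exactly one magnetized solution for $p<p_c^{RS}$, and none otherwise. Let $e_{RS}(p)$ be its energy or, for $p\ge p_c^{RS}$, that of the unique solution with $S>0=D$. The equation $\Gamma=1$ has a unique root $p_{RSB}$ in $(0,p_c^{RS})$, and
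\[
e_N\to e_{RS}(p)\ \text{in probability}\quad\Longleftrightarrow\quad p\le p_{RSB}.
\]
For $p>p_{RSB}$, $e_N$ exceeds $e_{RS}(p)$ by a positive constant w.h.p.

(b) On random cubic graphs, a magnetized solution exists if and only if $p<1/8$, and its energy is
\[
e_{RS}(p)=-\frac32+\frac{3p(1-4p)^2}{(1-2p)^3}.
\]
This is the limit of $e_N$ for $p\le1/12$. For $1/12<p<1/8$, $e_N$ exceeds it by a positive constant w.h.p.
\end{theorem}

The last result concerns the ground states themselves. Give every half-link an independent incoming message of law $\rho$, and iterate on the network
\begin{equation}
u_{i\to j}^{(t+1)}=J_{ij}\sgn\sum_{l\in\partial i\setminus j}u_{l\to i}^{(t)},\qquad
h_i^{(t)}=\sum_{j\in\partial i}u_{j\to i}^{(t)} .
\label{eq:wp}
\end{equation}

\begin{theorem}\label{thm:shape}
Let $\rho$ be a magnetized solution with $\Gamma<1$, and suppose $\pi(k)>0$ for some $k\ge4$. For every $\eta>0$ and every large enough $t$, there is $\varepsilon>0$ such that the following holds w.h.p. Every $s$ with $F(s)\le\min F+\varepsilon N$ satisfies, possibly after a global flip, $s_i=\sgn h_i^{(t)}$ at all but $\eta N$ of the sites with $h_i^{(t)}\neq0$.
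\end{theorem}

\subsection{Discussion}

In both cases of Theorem~\ref{thm:examples}, $e_{RS}(p)$ is analytic on the magnetized branch. Every subsequential limit of the equi-Lipschitz functions $p\mapsto\E e_N$ is therefore singular at the threshold, which is a true phase transition. For $\gamma=3$, the case simulated in~\cite{barre}, a numerical evaluation gives $p_{RSB}\approx0.12$ and $p_c^{RS}\approx0.175$. We keep the customary name $p_{RSB}$, but what we prove beyond it is the failure of~\eqref{eq:phi}. We do not describe the phase that takes over.

Under the hypotheses of Theorem~\ref{thm:shape}, the error rate of every ground state, suitably flipped, lies asymptotically between $\PP(h<0)$ and $\PP(h\le0)$. The value $(1-\E\sgn h)/2$ proposed in~\cite{barre} is the middle of this interval. Note that~\eqref{eq:wp} is started with a bias towards the true opinions. It describes the ground states, and is not by itself a retrieval algorithm.

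\subsection{Estimating $p$}

It was suggested in~\cite{barre} to read $p$ off the ground state energy. As $\Phi$ is stationary at a solution (see~\eqref{eq:dphi} below), $de_{RS}/dp=\gamma D^2/\theta^2$, which is positive on the magnetized branch. On $G(N,\gamma/N)$, solving $e_{RS}(\hat p)=e_N$ thus gives a consistent estimator for $p\le p_{RSB}$. If $p>p_{RSB}$, this too is visible in the data, since $e_N$ then stays above $e_{RS}(p_{RSB})$ by a positive constant.

\section{Interpolation bound}
\label{sec:interp}

\subsection{Statement}

We shall need half-integer fields and constrained configurations, so we work in a more general setting. Let $\Sigma\subset\{\pm1\}^N$ be non-empty and let $H_0:\Sigma\to\mathbb R$ be arbitrary. An even number $n$ of half-links is attached to the sites; $s_a$ denotes the spin carrying the half-link $a$.

Fix $L\in\{1,2\}$. A field is a multiple $u$ of $1/L$ with $|u|\le1$, and its cost on a spin $s$ is $c(u,s)=|u|\,\one\{us<0\}$. A law of fields is described by the vectors $\bS,\bD\in\mathbb R^L$ with components
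\[
S_l=\PP(|u|\ge l/L),\qquad D_l=\PP(u\ge l/L)-\PP(u\le-l/L).
\]
For $z\in\mathbb R^L$ put $\dot z_l=z_l-z_{l+1}$, with $z_{L+1}=0$. Given $\bS$, the possible values of $\bD$ form the convex set
\[
\cC(\bS)=\{\bD:\ |\dot D_l|\le\dot S_l\ \text{for all } l\}.
\]
We use the scalar product $\langle z,z'\rangle=L^{-1}\sum_l z_lz'_l$ and its norm.

Let $\cF_{\rm links}$ be the minimum over $\Sigma$ of $H_0$ plus the number of violated links, when the half-links are matched uniformly and each sign is independently $-1$ with probability $p$. Let $\cF_{\rm fields}(\bS,\bD)$ be the minimum over $\Sigma$ of $H_0(s)+\sum_ac(u_a,s_a)$, for independent fields $u_a$ of law $(\bS,\bD)$.

\begin{proposition}\label{prop:interp}
Uniformly in $\Sigma$, $H_0$, $\bS$ and the positions of the half-links,
\begin{equation}
\E\cF_{\rm links}\ge\min_{\bD\in\cC(\bS)}\Bigl\{\E\cF_{\rm fields}(\bS,\bD)-\frac n4\Bigl(\|\bS\|^2-\frac{\|\bD\|^2}{\theta}\Bigr)\Bigr\}-o(n).
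\label{eq:interp}
\end{equation}
\end{proposition}

The restriction $L\le2$ comes from the following geometric fact.

\begin{lemma}\label{lem:cone}
Suppose all $\dot S_l$ and $\dot Q_l$ are non-negative, and $\bM\in\cC(\bQ)$. Then the distance from $\bM$ to $\cC(\bS)$ is at most $\|\bQ-\bS\|$.
\end{lemma}

\begin{proof}
Let $d=\bQ-\bS$. We look for $z$ with $\|z\|\le\|d\|$ and $|\dot M_l-\dot z_l|\le\dot S_l$ for all $l$. If all $\dot d_l\le0$, take $z=0$. If all $\dot d_l\ge0$, we can satisfy the constraints with $|\dot z_l|\le\dot d_l$, and then $|z_l|\le d_l$. Otherwise $L=2$ and $\dot d_l>0>\dot d_{l'}$. Take $z=\zeta d$, with $\zeta\in[-1,1]$ chosen to satisfy constraint $l$. The other constraint holds because $|\dot M_{l'}-\zeta\dot d_{l'}|\le\dot Q_{l'}+|\dot d_{l'}|=\dot S_{l'}$.
\end{proof}

\subsection{The interpolating system}

We may assume $\min H_0=0$. Fix $0<\delta<1/10$ and put $\tau=1-3\delta$. For $t\in[0,1]$, $\bD\in\cC(\bS)$ and $\lambda\in[0,2\delta]^L$, draw independent Poisson numbers of the following items:
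\begin{itemize}
\item links with random signs, with mean number $\tau tn/2$;
\item for each $u\ne0$, fields of value $u$, with mean number $\tau(1-t)n$ times the probability of $u$ under $(\bS,\bD)$;
\item for each $l\le L$, \emph{probes} of type $l$, with mean number $\delta n$. A probe costs $U+\lambda_l$ if its spin is $-1$ and nothing otherwise, where $U$ is its own uniform variable in $((l-1)/L,l/L)$.
\end{itemize}
The items are placed uniformly at random on distinct half-links, a link taking two. If they do not fit, all are discarded. Except with probability exponentially small in $n$, they fit and leave at least $\delta n/2$ half-links \emph{vacant}. All the quantities below are $O(n)$, so the exceptional event contributes $o(1)$ to each expectation, and we do not mention it again. Error terms as $n\to\infty$ may depend on $\delta$ and $p$, but on nothing else.

Let $\mathcal H$ be $H_0$ plus the total cost of the items, $\cF=\min_\Sigma\mathcal H$, and $s^*$ the first minimizer in a fixed ordering of $\Sigma$. Adding or modifying an item, or exchanging two half-links, changes $\cF$ by $O(1)$. Therefore
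\begin{equation}
\E|\cF-\E\cF|=O(\sqrt n).
\label{eq:conc}
\end{equation}

Define the gaps $g_a^\pm=\min\{\mathcal H(s):s_a=\pm1\}-\cF\in[0,\infty]$. For each $a$, one of the two vanishes. Let $\varphi_l(g)$ be the probability that a uniform variable in $((l-1)/L,l/L)$ is less than $g$. Averaging over the vacant half-links $a$, set
\[
x_l=\operatorname{Av}_a\varphi_l(g_a^-),\qquad y_l=\operatorname{Av}_a\varphi_l(g_a^+).
\]
These are the fractions of spins frozen to $+1$ and to $-1$ at the $l$-th energy scale. Put $\bQ=\E(x+y)$ and $\bM=\E(x-y)$. Since $x_l$ and $y_l$ are non-negative and non-increasing in $l$, we have $\bM\in\cC(\bQ)$.

A new field $\pm j/L$ at $a$ raises $\cF$ by $\min(g_a^\pm,j/L)=L^{-1}\sum_{l\le j}\varphi_l(g_a^\pm)$. The mean increase due to a field of law $(\bS,\bD')$ on a random vacant half-link is thus
\begin{equation}
\tfrac12\langle\bS,\bQ\rangle-\tfrac12\langle\bD',\bM\rangle+o(1).
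\label{eq:field}
\end{equation}

A new link with $J=1$ between $a$ and $b$ raises $\cF$ by the smaller of $1$ and the gap to the configurations with $s_a=s_b$. Such a configuration has $s_a=1$ or $s_b=-1$, and it also has $s_a=-1$ or $s_b=1$. So the increase is at least each of $\min(1,g_a^+,g_b^-)$ and $\min(1,g_a^-,g_b^+)$. One of these two numbers vanishes, so the increase is at least their sum. For $J=-1$ we get in the same way $\min(1,g_a^+,g_b^+)+\min(1,g_a^-,g_b^-)$. Now
\[
\min(1,g,g')=\frac1L\sum_l\min\bigl(\varphi_l(g),\varphi_l(g')\bigr)\ge\frac1L\sum_l\varphi_l(g)\varphi_l(g').
\]
The mean increase due to a random link is therefore at least
\begin{equation}
2(1-p)\,\E\langle x,y\rangle+p\,\E\bigl(\|x\|^2+\|y\|^2\bigr)-o(1).
\label{eq:link}
\end{equation}
Jensen's inequality applies to the second term. The first term is the one that is not convex.

\subsection{A correlation inequality}

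Define
\[
G(t,\bD,\lambda)=\frac{\E\cF}{\tau n}-\frac{1-t}{4}\Bigl(\|\bS\|^2-\frac{\|\bD\|^2}{\theta}\Bigr)+4\sum_l(\lambda_l-\delta)^2 .
\]

\begin{lemma}\label{lem:corr}
If $(\bD,\lambda)$ minimizes $G(t,\cdot,\cdot)$, then for each $l$
\[
\E[x_ly_l]\ge\E x_l\,\E y_l-4\delta-o(1).
\]
\end{lemma}

\begin{proof}
Let $W$ be the number of probes of type $l$ whose spin is $-1$ in $s^*$. We first show that $W$ is concentrated. The first term of $G$ is $2\delta$-Lipschitz in $\lambda_l$, so comparison with $\lambda_l=\delta$ gives $|\lambda_l-\delta|\le\delta/2$. For large $n$ we may therefore move $\lambda_l$ by $\pm\epsilon$, with $\epsilon=n^{-1/4}$. Using $s^*$ as a trial configuration,
\[
A_+:=\frac{\cF(\lambda_l+\epsilon)-\cF(\lambda_l)}{\epsilon}\le W\le\frac{\cF(\lambda_l)-\cF(\lambda_l-\epsilon)}{\epsilon}=:A_- .
\]
The second difference of $G$ is non-negative at a minimum, which gives $\E(A_--A_+)\le8\epsilon n$. By~\eqref{eq:conc}, $A_+$ has fluctuations $O(\sqrt n/\epsilon)$. Hence $\E|W-\E W|=O(n^{3/4})$, and
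\begin{equation}
\E[Wx_l]=\E W\,\E x_l+o(n).
\label{eq:gg}
\end{equation}

Now add one probe of type $l$ on a random vacant half-link $a$, with strength $w=U+\lambda_l$. Denote by primes the quantities of the new system, and by $V$ the event that its ground state has $s_a=-1$. The probes are exchangeable and their number is Poissonian, so
\begin{equation}
\E W=\delta n\,\PP(V)+o(1),\qquad\E[Wx_l]=\delta n\,\E[\one_V\,x_l']+o(1).
\label{eq:mecke}
\end{equation}
The event $V$ contains $\{g_a^+>w\}$ and is contained in $\{g_a^+\ge w\}$. Its probability given the old system therefore lies between $y_l-4\delta$ and $y_l$.

On $V$, the minimum has risen by exactly $w$, while no configuration has risen by more. \emph{All gaps can then only decrease}, and $x_l'\le x_l+O(1/n)$. Consequently $\E[\one_Vx_l']\le\E[x_ly_l]+o(1)$. With~\eqref{eq:gg} and~\eqref{eq:mecke}, this gives $\E[x_ly_l]\ge(\E y_l-4\delta)\,\E x_l-o(1)$.
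\end{proof}

\subsection{Proof of Proposition~\ref{prop:interp}}

For fixed $n$, the function $G_*(t)=\min_{\bD,\lambda}G(t,\bD,\lambda)$ is Lipschitz. Let $t\in(0,1)$ be a point where it is differentiable, and let $(\bD,\lambda)$ be a minimizer there. Since $G(\cdot,\bD,\lambda)-G_*$ is minimal at $t$, we have $G_*'(t)=\partial_tG(t,\bD,\lambda)$.

By~\eqref{eq:link}, Lemma~\ref{lem:corr} and Jensen's inequality, a random link raises $\E\cF$ by at least $\frac12(\|\bQ\|^2-\theta\|\bM\|^2)-8\delta-o(1)$. The derivative of $\E\cF$ with respect to a Poisson mean is the mean increase due to one more item. Using~\eqref{eq:field} and completing the squares,
\begin{equation}
G_*'(t)\ge\frac14\Bigl(\|\bQ-\bS\|^2-\frac1\theta\|\theta\bM-\bD\|^2\Bigr)-4\delta-o(1).
\label{eq:dt}
\end{equation}
Again by~\eqref{eq:field}, the gradient of $G$ in $\bD$ is $\frac{1-t}{2\theta}(\bD-\theta\bM+o(1))$. The first order condition then says that $\bD$ is the projection of $\theta\bM+o(1)$ on $\cC(\bS)$. As $\theta\,\cC(\bS)\subset\cC(\bS)$, Lemma~\ref{lem:cone} gives
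\[
\|\theta\bM-\bD\|\le\theta\|\bQ-\bS\|+o(1).
\]
Inserting this in~\eqref{eq:dt} and integrating, $G_*(1)\ge G_*(0)-4\delta-o(1)$.

At $t=1$ and $t=0$, the system can be coupled to those defining $\cF_{\rm links}$ and $\cF_{\rm fields}$ so that they differ on average by $O(\delta n)+o(n)$ items, with an absolute constant. So $G_*(1)$ and $G_*(0)$ are the two sides of~\eqref{eq:interp} divided by $n$, up to $O(\delta)+o(1)$. We let $n\to\infty$ and then $\delta\to0$. \qed

\subsection{The replica symmetric lower bound}

Take $\Sigma=\{\pm1\}^N$ and $H_0=0$. The sites of $\cF_{\rm fields}$ decouple, and we obtain, for every $\bS$,
\begin{equation}
\liminf_{N\to\infty}\frac{\E\min F}{N}\ge\min_{\bD\in\cC(\bS)}\Phi_L,\qquad
\Phi_L=\frac12\bigl(\gamma\E|u|-\E|h|\bigr)-\frac\gamma4\Bigl(\|\bS\|^2-\frac{\|\bD\|^2}{\theta}\Bigr).
\label{eq:lower}
\end{equation}
Here $h$ is a sum of $k\sim\pi$ independent fields of law $(\bS,\bD)$. In particular $\Phi_1=\Phi$. Put $\bar\nu=(\nu_1+\nu_{-1})/2$ and $\tilde\nu=(\nu_1-\nu_{-1})/2$. Differentiating the law of one message at a time, we find
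\begin{gather}
\partial_S\Phi=\frac\gamma2(Q-S),\qquad\partial_D\Phi=\frac\gamma2\Bigl(\frac D\theta-M\Bigr),\label{eq:dphi}\\
\partial_SQ=\nu_0-\bar\nu,\qquad\partial_DQ=-\partial_SM=\tilde\nu,\qquad\partial_DM=\nu_0+\bar\nu .\label{eq:dqm}
\end{gather}

\begin{lemma}\label{lem:min}
Let $(S_*,D_*)$ be admissible. Either $\pm D_*$ are the only minimizers of $\Phi(S_*,\cdot)$ on $[-S_*,S_*]$, or this function is constant. In the second case $\pi(k)=0$ for all $k\ge4$.
\end{lemma}

\begin{proof}
At fixed $S>0$, both $\PP(h_j=0)$ and $\PP(|h_j|=1)$ are polynomials with non-negative coefficients in $q_+q_-=(S^2-D^2)/4$. For $j\ge2$ one of them is not constant. By~\eqref{eq:dqm}, the odd function $M(S_*,\cdot)$ is thus strictly concave on $[0,S_*]$ if $\pi$ charges a degree $k\ge4$, and linear otherwise. If $D_*>0$, it meets the line $D/\theta$ at $D_*$. If $D_*=0$, its slope at zero is at most $1/\theta$. The claim follows from~\eqref{eq:dphi}.
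\end{proof}

Write $\Phi_*=\Phi(S_*,D_*)$. By~\eqref{eq:lower} and Lemma~\ref{lem:min}, every admissible solution satisfies
\begin{equation}
\liminf_{N\to\infty}\E\min F/N\ge\Phi_* .
\label{eq:rslower}
\end{equation}

\section{The stable phase}
\label{sec:stable}

We now assume $\Gamma\le1$, and construct configurations that attain~\eqref{eq:rslower}. We first work on the limiting tree. By~\eqref{eq:perron}, the powers of $KR$ are bounded, and they decay exponentially if $\Gamma<1$.

\subsection{Convergence of the messages}

For a random pair of messages $(u,u')$, let $z\in\mathbb R^2$ have as components the probabilities that $\one\{u=1\}\ne\one\{u'=1\}$ and that $\one\{u=-1\}\ne\one\{u'=-1\}$. Suppose that a site of degree law $k\pi(k)/\gamma$ receives $k-1$ independent copies of a pair whose two marginals are $\rho$. The outgoing pair again has marginals $\rho$, and
\begin{equation}
z_{\rm out}\le KR\,z_{\rm in}
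\label{eq:contract}
\end{equation}
componentwise. To see this, replace the incoming $u$'s by the $u'$'s one at a time. At each step, the sum $b$ of the other messages is independent of the pair concerned and distributed as $h_{k-2}$. The indicator $\one\{b+u>0\}$ depends on $u$ only if $b=0$, when it equals $\one\{u=1\}$, or if $b=1$, when it equals $1-\one\{u=-1\}$. This gives the first row of $R$, and the second row is symmetric. A coupling $J=-1$ exchanges the two components, which gives $K$.

To include the case $\Gamma=1$, we \emph{cut} each link independently with a small probability $\delta$. A cut link sends to its two ends independent messages of law $\rho$, which are never updated. On the other links we run~\eqref{eq:wp}. Applied to the pairs $(u^{(t)},u^{(t+1)})$, inequality~\eqref{eq:contract} gains a factor $1-\delta$. By the Borel--Cantelli lemma, every message is eventually constant. In the limit, messages coming from disjoint subtrees are independent with law $\rho$. We put $h_i=\sum_ju_{j\to i}$ and $h_{i\to j}=h_i-u_{j\to i}$, so that $u_{i\to j}=J_{ij}\sgn h_{i\to j}$ on uncut links.

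\subsection{The undecided sites}

If $h_i\ne0$ we set $s_i=\sgn h_i$. The other sites are called undecided. We do not assume that their clusters are finite, and we fix them by solving a system of implications. For an uncut link between undecided sites $i,j$, and $\sigma=\pm1$, impose
\begin{equation}
(s_i=\sigma)\Rightarrow(s_j=J_{ij}\sigma)\qquad\text{whenever }h_{i\to j}\in\{0,-\sigma\}.
\label{eq:imp}
\end{equation}
On such a link $|h_{i\to j}|\le1$ and $h_{j\to i}=-J_{ij}h_{i\to j}$, so the system is closed under contraposition. The consequences of an assignment never contradict each other, since the value implied at a site is fixed by the product of the couplings along the unique path leading to it.

Each assignment has almost surely finitely many consequences. Indeed, consider a chain of implications along a path $i_0,\dots,i_\ell$ from the root, with values $\sigma_0,\dots,\sigma_\ell$. The numbers $\xi_r=2h_{i_r\to i_{r+1}}+\sigma_r$ belong to $\{\pm1\}$ and satisfy
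\[
\xi_r=J_{i_{r-1}i_r}\,\xi_{r-1}+2b_r\qquad(1\le r<\ell),
\]
where $b_r$ is the sum of the messages entering $i_r$ from outside the path. These messages come from disjoint subtrees, and the mean number of ways to continue the path through $i_r$ with $b_r=j$ is $\nu_j$. The mean number of chains is therefore at most a constant times the norm of $((1-\delta)RK)^{\ell-1}$, which is summable in $\ell$. By unimodularity, what holds almost surely at the root holds at every site.

Let $\mathcal A_i$ consist of the assignment $s_i=1$ and its consequences. Give the undecided sites independent uniform priorities. For an undecided site $j$, the sites $i$ such that $\mathcal A_i$ assigns a value to $j$ form a non-empty set, which is finite by contraposition. We let the one with the highest priority decide $s_j$.

This satisfies~\eqref{eq:imp}. Suppose an implication from $j$ to $j'$ fails, and let $i,i'$ be the sites that decided $s_j,s_{j'}$. Then $\mathcal A_i$ assigns $-s_{j'}$ to $j'$ and, by contraposition, $\mathcal A_{i'}$ assigns $-s_j$ to $j$. Each of $i,i'$ has priority at least that of the other, so $i=i'$. But then $\mathcal A_i$ is contradictory.

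\subsection{Ground state energy}

On every uncut link, the configuration just constructed satisfies
\begin{equation}
\one\{J_{ij}s_is_j<0\}=c(u_{j\to i},s_i)+c(u_{i\to j},s_j)-\one\{J_{ij}h_{i\to j}h_{j\to i}<0\}.
\label{eq:bethe}
\end{equation}
By a change of sign at $j$, it suffices to check this for $J_{ij}=1$. If $h_{i\to j}h_{j\to i}\ge0$ and the two fields are not both zero, both spins take the sign of a non-zero one, and all terms vanish. If both fields are zero, \eqref{eq:imp} gives $s_i=s_j$, with the same conclusion. Finally let $h_{i\to j}>0>h_{j\to i}$, so that $h_i\ge0\ge h_j$. The right side is $\one\{s_i=1\}+\one\{s_j=-1\}-1$, which is correct unless $(s_i,s_j)=(-1,1)$. That would require both sites to be undecided, and is then forbidden by~\eqref{eq:imp}.

At the root $o$, we have $\E\sum_jc(u_{j\to o},s_o)=(\gamma S_*-\E|h|)/2$. On a typical link, $J_{ij}$, $h_{i\to j}$ and $h_{j\to i}$ are independent. The last event in~\eqref{eq:bethe} thus has probability
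\[
\tfrac12(Q^2-\theta M^2)=\tfrac12(S_*^2-D_*^2/\theta).
\]
Sum~\eqref{eq:bethe} over the uncut links at the root, and count all cut links as violated. By mass transport, the two cost terms contribute equally. Half the mean number of violated links at the root is therefore at most $\Phi_*+\gamma\delta$.

The spin $s_o$ is a measurable function of the rooted tree with its independent marks. It can be approximated in probability by a function of a neighbourhood of finite radius. Applying that function at every site of the network and using local convergence, we get $\limsup\E\min F/N\le\Phi_*+\gamma\delta$. Letting $\delta\to0$ and recalling~\eqref{eq:rslower} proves Theorem~\ref{thm:main}(a). \qed

\subsection{Proof of Theorem~\ref{thm:shape}}

Write $\hat h_i=h_i^{(t)}$. Say that $s$ disagrees at $i$ if $s_i\hat h_i<0$, and call $s$ deviant if both $s$ and $-s$ disagree at more than $\eta N$ sites.

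Mark each site independently with probability $\delta$. Reveal the marks, the initial messages, and the signed links incident to the sites at distance less than $t$ from a marked site. This determines $\hat h_i$ for all marked $i$. Let $\Sigma$ be the set of $s$ such that both $s$ and $-s$ disagree at $\eta\delta N/2$ marked sites or more. If deviant configurations exist, choose one of least cost independently of the marks. It lies in $\Sigma$ w.h.p. By Theorem~\ref{thm:main}(a), it is thus enough to show that for some $\delta>0$, w.h.p.,
\begin{equation}
\min_\Sigma F\ge(\Phi_*+\eta\delta/10)N .
\label{eq:goal}
\end{equation}

We may suppose $\Sigma\neq\emptyset$. Given what has been revealed, the remaining half-links are matched uniformly. Apply Proposition~\ref{prop:interp} with $L=1$ and $S=S_*$, letting $H_0$ count the violated revealed links. Let $N\Psi_\Sigma(D)$ be the expression in braces in~\eqref{eq:interp}, and $N\Psi(D)$ the same expression without the constraint $s\in\Sigma$. Both are even in $D$, and $\Psi_\Sigma\ge\Psi$. The errors $o(\delta)$ below are uniform in $D$, and hold w.h.p.\ when $N\to\infty$ before $\delta\to0$.

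By local convergence, the marked balls of radius $t$ that contain a cycle or meet another marked ball have total degree $o(\delta)N$. The other marked balls are disjoint trees. Hence
\[
\Psi(D)=\Phi(S_*,D)+\delta\chi(D)+o(\delta),
\]
where $\chi$ is the following continuous function. Take the Galton--Watson tree of depth $t$, with fields on its boundary half-links. To its minimal cost add $(S_*^2-D^2/\theta)/2$ per link. Subtract the minimal costs of its sites taken in isolation, with fields on all their half-links. Then $\chi(D)$ is the expectation of the result.

We claim that $\chi(D_*)=0$. Eliminate the sites of the tree starting from the leaves. A site that receives messages $u_j$ contributes $\frac12(\sum|u_j|-|\sum u_j|)$, and acts on its parent as a field $J\sgn\sum u_j$. At $D_*$ the messages entering a site are independent with law $\rho$. So the root contributes on average as much as in isolation. Any other site has one more field in isolation. This costs on average $(S_*Q-D_*M)/2=(S_*^2-D_*^2/\theta)/2$, which is the amount added for the link to its parent. The claim follows.

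Let $\tilde h$ be the total message at the root in this elimination, and let $\beta(D)=\PP(\tilde h\ne\hat h)$, a continuous function. By~\eqref{eq:contract} and $\Gamma<1$, we have $\beta(D_*)\le\eta/8$ for all large $t$. Fix such a $t$, and a neighbourhood $I$ of $D_*$ on which $\beta\le\eta/4$ and $|\chi|\le\eta/8$. A configuration that disagrees at the centre of a tree with $\tilde h=\hat h$ exceeds the minimal cost of that tree by at least $1$. For $\pm D\in I$, therefore,
\[
\Psi_\Sigma(D)\ge\Psi(D)+\delta(\eta/2-\eta/4)-o(\delta)\ge\Phi_*+\eta\delta/8-o(\delta).
\]
For the other values of $D$, Lemma~\ref{lem:min} gives $\Psi_\Sigma(D)\ge\Phi_*+c_1-O(\delta)$, with $c_1>0$ independent of $\delta$. For small $\delta$, Proposition~\ref{prop:interp} and concentration yield~\eqref{eq:goal}. \qed

\section{The unstable phase}
\label{sec:unstable}

Let now $\Gamma>1$. To prove Theorem~\ref{thm:main}(b), it suffices to find $\bS$ for which the right side of~\eqref{eq:lower} exceeds $\Phi_*$. Our choice is guided by the instability towards non-integer fields found in~\cite{kt}.

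For $0<S<1$ and small $\kappa>0$, take $L=2$ and $\bS=(S+\kappa,S-\kappa)$. Every law with this $\bS$ has the form
\[
\rho_{S,D}+\kappa_+(2\delta_{1/2}-\delta_1-\delta_0)+\kappa_-(2\delta_{-1/2}-\delta_{-1}-\delta_0),
\]
where $\rho_{S,D}$ is the integer law with parameters $S$ and $D\in[-S,S]$, and where $\kappa_\pm\ge0$, $\kappa_++\kappa_-=\kappa$. Then $\E|u|=S$, $\|\bS\|^2=S^2+\kappa^2$ and $\|\bD\|^2=D^2+(\kappa_+-\kappa_-)^2$.

Let $T$ be the shift by $1/2$ on functions on $\frac12\mathbb Z$, and $\Delta=T+T^{-1}-2$. Convolution with the perturbation acts as $-(\kappa_+T+\kappa_-T^{-1})\Delta$, and $\Delta|x|=\one\{x=0\}$. Applied once to $|x|$, the perturbation gives zero at integers. Applied twice, it gives at integers
\[
-2\bigl(\kappa_+^2\one\{x=-1\}+2\kappa_+\kappa_-\one\{x=0\}+\kappa_-^2\one\{x=1\}\bigr).
\]
By Taylor's formula, $\E|h|$ changes by $-\gamma(\nu_{-1}\kappa_+^2+2\nu_0\kappa_+\kappa_-+\nu_1\kappa_-^2)+O(\kappa^3)$. Collecting terms,
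\begin{equation}
\Phi_2=\Phi(S,D)+\frac{\gamma}{2\theta}B+O(\kappa^3),
\label{eq:expand}
\end{equation}
uniformly in $S$ and $D$, where
\begin{align*}
B&=w_{-1}\kappa_+^2+w_1\kappa_-^2-2(1-w_0)\kappa_+\kappa_-\\
&=\bigl(\sqrt{w_{-1}}\,\kappa_+-\sqrt{w_1}\,\kappa_-\bigr)^2+2(\Gamma-1)\kappa_+\kappa_-
\end{align*}
and $w_j,\Gamma$ are evaluated at $(S,D)$. There are three cases.

\medskip
\emph{(i) $S_*<1$, and $\pm D_*$ are the only minimizers in Lemma~\ref{lem:min}.} Take $S=S_*$. Near $\pm D_*$ we have $B\ge c_2\kappa^2$ with $c_2>0$, because $\Gamma>1$ and $w_{\pm1}\ge p$. Away from $\pm D_*$, $\Phi(S_*,D)$ exceeds $\Phi_*$ by a constant. So $\min\Phi_2>\Phi_*$ for small $\kappa$.

\medskip
\emph{(ii) $S_*=1$.} Since $D_*\le\theta$, both $q_\pm$ are positive, and $Q=1$ forces all the degrees charged by $\pi$ to be even. Then $Q(1,D)=1$ and $\nu_{\pm1}(1,D)=0$ for all $D$. The condition $\Gamma>1$ becomes $\nu_0>1$. This requires a degree $k\ge4$, so $\pm D_*$ are the only minimizers. By~\eqref{eq:dphi} and~\eqref{eq:dqm},
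\[
\Phi(1-\kappa,D)=\Phi(1,D)+\frac\gamma4\bigl(\nu_0(1,D)-1\bigr)\kappa^2+O(\kappa^3).
\]
We conclude as in (i), using~\eqref{eq:lower} with $L=1$ and $S=1-\kappa$.

\medskip
\emph{(iii) $S_*<1$, and $\Phi(S_*,\cdot)$ is constant.} Here the degrees are at most three and $\theta(\nu_0+\bar\nu)=1$, which forces $b:=6\pi(3)/\gamma>0$. We have $\nu_{\pm1}=bq_\pm$. At $S=S_*$, the numbers $w_0$ and $w_1+w_{-1}$ do not depend on $D$, and $w_1w_{-1}$ is affine in $D^2$. Moreover $1-w_0\ge-p$, while $w_1+w_{-1}>2p$. Minimizing over all real $\kappa_\pm$ with sum $\kappa$ gives
\[
B\ge\kappa^2\,\frac{w_1w_{-1}-(1-w_0)^2}{w_1+w_{-1}+2(1-w_0)} .
\]
At $D_*$ the numerator is positive, since $-\sqrt{w_1w_{-1}}<-p\le1-w_0<\sqrt{w_1w_{-1}}$. Hence $\frac\gamma{2\theta}B\ge\kappa^2[\beta_0-\beta_1(D^2-D_*^2)]$ for some constants $\beta_0>0$ and $\beta_1$. On the other hand, \eqref{eq:dphi} and~\eqref{eq:dqm} give $\partial_S\Phi(S_*,D)=\frac{\gamma b}8(D^2-D_*^2)$. We choose $S=S_*+8\beta_1\kappa^2/(\gamma b)$. As $\Phi$ and $B$ are polynomials, these formulas remain valid for $|D|\le S$. The terms in $D^2-D_*^2$ cancel in~\eqref{eq:expand}, leaving $\Phi_2\ge\Phi_*+\beta_0\kappa^2+O(\kappa^3)$.

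\medskip
This completes the proof of Theorem~\ref{thm:main}. \qed

\section{The Poissonian and cubic examples}
\label{sec:examples}

It remains to prove Theorem~\ref{thm:examples}, by solving~\eqref{eq:rs} and locating $\Gamma=1$.

\subsection{Poissonian graphs}

Put $\alpha=\gamma S>0$ and $\omega=\gamma\sqrt{S^2-D^2}\in[0,\alpha]$. The field $h$ is a difference of independent Poisson variables. We have $Q=\PP(h\ne0)$, $M=\E\sgn h$ and $\nu_j=\gamma\PP(h=j)$. In terms of modified Bessel functions,
\[
\nu_0=\gamma e^{-\alpha}I_0(\omega),\qquad
\bar\nu=\gamma e^{-\alpha}\,\frac{\alpha I_1(\omega)}{\omega},\qquad
\sqrt{\nu_1\nu_{-1}}=\gamma e^{-\alpha}I_1(\omega).
\]
The equation $S=Q$ does not involve $p$, and reads
\begin{equation}
I_0(\omega)=e^\alpha(1-\alpha/\gamma).
\label{eq:curve}
\end{equation}
The functions $\gamma(1-e^{-\alpha}I_0(\alpha))$ and $\gamma(1-e^{-\alpha})$ vanish at zero with slope $\gamma>1$, and are bounded and strictly concave. (For the first, use $e^{-\alpha}I_0(\alpha)=\E e^{-\alpha(1-\cos\phi)}$ with $\phi$ a uniform angle.) Let $\alpha_0<\alpha_1$ be their positive fixed points. Then~\eqref{eq:curve} has a solution $\omega\in[0,\alpha]$, necessarily unique, if and only if $\alpha_0\le\alpha\le\alpha_1$. This defines a curve, analytic in its interior, running from $D=0$ at $\alpha_0$ to $D=S$ at $\alpha_1$. A point of the curve with $D>0$ solves~\eqref{eq:rs} exactly for $\theta=D/M$.

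\medskip
\emph{Uniqueness.} We show that $\theta$ increases along the curve. By~\eqref{eq:curve}, the inequality $\nu_0-\bar\nu<1$ is equivalent to
\[
e^\alpha-(1+\alpha)I_0(\omega)+\alpha^2I_1(\omega)/\omega>0 .
\]
At $\alpha=\omega$ the left side is $e^\omega(f(\omega)-\omega f'(\omega))\ge0$, where $f(x)=1-e^{-x}I_0(x)$ is concave. It is strictly increasing in $\alpha\ge\omega$, since $e^\alpha>I_0(\omega)$. So the inequality holds in the interior of the curve. Also $\theta\,\partial_DM<1$ there, by the strict concavity of $M$ in $D$. Differentiating~\eqref{eq:rs} with the help of~\eqref{eq:dqm},
\[
(1-\nu_0+\bar\nu)\,dS=\tilde\nu\,dD,\qquad M\,d\theta=(1-\theta\,\partial_DM)\,dD+\theta\tilde\nu\,dS .
\]
As $\tilde\nu>0$, both $dD/dS$ and $d\theta/dS$ are positive.

At $\alpha_1$ we have $\theta=1$. As $\alpha\to\alpha_0$, $\theta$ tends to $\theta_c=1/(\nu_0+\nu_1)$, evaluated at $D=0$. At that point, Poisson integration by parts gives $\E|h|=\frac\alpha2\E[\sgn(h+1)-\sgn(h-1)]=S(\nu_0+\nu_1)$, so that
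\[
1/\theta_c=\E|h|/\PP(h\ne0)>1 .
\]
There is thus exactly one magnetized solution for $p<p_c^{RS}=(1-\theta_c)/2$, and none otherwise. For $p\ge p_c^{RS}$ the solution $\alpha=\alpha_0$, $D=0$ is admissible, and has $\Gamma=2p+\theta/\theta_c>1$.

\medskip
\emph{A single threshold.} On the magnetized branch, $\Gamma$ is continuous in $p$. It tends to $\gamma e^{-\alpha_1}<1$ as $p\to0$, and to $1+2p_c^{RS}>1$ as $p\to p_c^{RS}$. It remains to show that $\Gamma\le1$ at some $p$ implies $\Gamma<1$ at all smaller $p$.

Put $\zeta=1-\nu_0$, which equals $\alpha-\gamma+1$ by~\eqref{eq:curve}. The condition $\Gamma\le1$ reads $\theta\zeta+p\ge\sqrt{w_1w_{-1}}$. It holds if and only if $\zeta>0$ and
\begin{equation}
\theta\zeta\Bigl(1-\frac{\nu_1\nu_{-1}}{\zeta^2}\Bigr)\ge2p\Bigl(\frac{\bar\nu}{\zeta}-1\Bigr),
\label{eq:cross}
\end{equation}
and strict inequalities correspond. Suppose it holds. The left side is then non-negative: otherwise $\bar\nu\ge\sqrt{\nu_1\nu_{-1}}>\zeta$, and the right side would be positive. Now decrease $p$. Then $\theta$, $\alpha$ and $\zeta$ increase. By~\eqref{eq:curve}, $\omega$ decreases, because $\alpha>\gamma-1$. The ratio $\alpha/\zeta$ decreases as well, because $\gamma>1$. So $\nu_1\nu_{-1}/\zeta^2$ and $\bar\nu/\zeta$ strictly decrease. The left side of~\eqref{eq:cross} strictly increases, and the positive part of the right side does not increase. Hence $\Gamma<1$. Theorem~\ref{thm:examples}(a) now follows from Theorem~\ref{thm:main}.

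\subsection{Cubic graphs}

Here $Q=1-q_0^2-2q_+q_-$, $M=(1+q_0)D$, and $(\nu_1,\nu_0,\nu_{-1})=2(q_+,q_0,q_-)$. As in~\cite{ckr}, a magnetized solution has
\[
q_0=\frac{2p}{\theta},\qquad q_+q_-=\frac{q_0(1-q_0)}2,\qquad D^2=(1-q_0)(1-3q_0),
\]
so it exists if and only if $p<1/8$. The first term of~\eqref{eq:phi} is the probability that three messages contain both signs, namely $3q_+q_-(1+q_0)$. This gives $\Phi_*=\frac34q_0(1-q_0)^2$, and the stated energy. Finally
\[
\Gamma=5p+\sqrt{6p-23p^2}.
\]
For $p<1/8$, the condition $\Gamma\le1$ is equivalent to $(1-4p)(1-12p)\ge0$, that is, to $p\le1/12$. This proves Theorem~\ref{thm:examples}(b). \qed

\section{Conclusion}

We have shown that, for the ground state energy of a noisy binary knowledge network, linear stability is the exact criterion for the validity of the magnetized cavity solution with integer fields. No distant state takes over before the instability. This confirms the threshold predicted in~\cite{barre} for Poissonian graphs and in~\cite{kt,ckr} for cubic graphs.

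Several questions remain. We have not computed the energy beyond $p_{RSB}$, nor the noise at which the true ground state loses its magnetization. Theorem~\ref{thm:shape} leaves out cubic graphs, and does not say how a typical ground state sets the undecided sites. Finally, Lemma~\ref{lem:corr} uses very little about the model, and it may be useful for real-valued couplings or for more than two opinions.

\end{document}
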